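# A FOUR-CHOICE GOLD-MINING PROBLEM WITH NO COMPUTABLE OPTIMAL POLICY

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the gold-mining equation for finitely many mines, each choice working several mines at once. With two choices the ratio rule is optimal after finitely many stages, and for rational data the optimal choices can be computed. With four choices, there is one equation with rational coefficients and equal risks whose sets of optimal policies, taken over rational initial states, represent every nonempty effectively closed set. In particular, from some rational state no optimal policy is computable. If arbitrary positive linear returns are allowed, this can happen with three choices and cannot happen with two. The three-choice gold-mining equation itself is left open.

**Contents**

1. Introduction
2. Mathematical Formulation
3. The Two-choice Problem
4. The Four-choice Problem
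5. Costs of Either Sign
6. Programs and Paths
7. Penalties and Prizes
8. Proof of Theorem 2 and Consequences
9. General Linear Returns
10. General Remarks

## §1. Introduction.

Our subject is the functional equation

$$f(x)=\max_i\; p_i\Big[\sum_{j=1}^s r_{ij}x_j+f\big((1-r_{i1})x_1,\dots,(1-r_{is})x_s\big)\Big],\qquad x\ge 0, \tag{1.1}$$

where $i$ runs over finitely many choices, $0<p_i<1$, and $0\le r_{ij}<1$.

There are $s$ mines, holding the amounts $x_j$, and one machine. If choice $i$ is made, then with probability $p_i$ the machine extracts the fraction $r_{ij}$ of each mine and remains in service. Otherwise it extracts nothing and the process ends. The greatest expected yield is $f(x)$.

Bellman and Lehman [3] (see also [2]) solved the equation when each choice works its own mine. One should then maximize the ratio of immediate expected gain to the risk of breakdown, a forerunner of the index rule of Gittins [8]. They also reported an example of Karlin and Shapiro [9], with two mines and three choices, in which this rule fails, and they turned to a continuous model for approximate information. The example leaves room for some more elaborate rule that solves the general discrete problem.

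We shall show that no effective rule does. Four choices suffice, all with the same risk. For a fixed equation of this kind and a suitable rational state, $f(x)$ is a rational number which we can compute exactly, and yet no computable sequence of choices attains it. This follows from a complete description, up to recursive homeomorphism, of the sets that occur as sets of optimal policies for rational data (Theorem 2). The same conclusions hold for the search for a stationary object with four overlapping kinds of look, a problem solved by a ratio rule when each look covers one box [5].

In the other direction, we solve the two-choice problem for any number of mines (Theorem 1). For the wider class of equations with arbitrary positive linear returns, we show that three is the exact number of choices at which computable optimal policies can fail to exist (Theorem 3).

The closest earlier results concern thresholds. Madani, Hanks and Condon [10] proved that it is undecidable whether a discounted unobservable Markov decision process can exceed a given return. The corresponding question for probabilistic automata remains undecidable under linear ambiguity (Daviaud et al. [7]) and for commuting matrices (Bell [1]). Those constructions move probability from one state to another. In (1.1) the matrices are diagonal, and the returns are dictated by the matrices. Moreover, an undecidable threshold problem does not by itself yield a single instance without a computable solution. Instances of that kind are known for tilings [12], and for discounted repeated games against a general computable opponent [13].

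From this literature we borrow the idea of simulating a counter machine while penalizing false moves. The arithmetic coding of the machine is that of Minsky [11] and Conway [6]. The particular devices needed here are a way to produce costs of either sign from positive amounts of gold (§5), and a system of prizes under which all infinite computations tie exactly (§7).

## §2. Mathematical Formulation.

Since the process ends at the first breakdown, a policy is an infinite word $S=i_0i_1\cdots$. Put

$$q_i=1-p_i,\qquad d_{ij}=p_i(1-r_{ij}),\qquad D_i=\operatorname{diag}(d_{i1},\dots,d_{is}),\qquad |x|=\sum_j x_j .$$

Any numbers $0<d_{ij}\le p_i$ arise in this way. Let $x(0)=x$ and $x(t+1)=D_{i_t}x(t)$. Thus $x(t)$ lists the remaining amounts, multiplied by the probability of survival. By homogeneity we may regard it as the state.

The expected yield of stage $t$ is $p_{i_t}|x(t)|-|x(t+1)|$. The total is therefore $|x|-L(S,x)$, where the *loss* is

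$$L(S,x)=\sum_{t\ge0}q_{i_t}|x(t)|. \tag{2.1}$$

The series converges geometrically, uniformly in $S$. Hence the set $O(x)$ of optimal policies is nonempty and closed, and the continuations of an optimal policy are optimal.

There is a second reading of (2.1). Let an object lie in box $j$ with probability $x_j$, and let a look of kind $i$ miss it there with probability $d_{ij}$, independently of earlier looks. Then $\sum_t|x(t)|$ is the expected number of looks. When the $p_i$ are equal, the two problems have the same optimal policies.

A set of infinite words is *effectively closed* if it consists of the words having no prefix in some list produced by an algorithm. Two such sets are *recursively homeomorphic* if there is a bijection between them which, together with its inverse, can be computed letter by letter from finite parts of the argument.

For rational data, $O(x)$ is effectively closed. Indeed, the least loss among policies with a given prefix can be computed to any accuracy, so we can list the prefixes for which it exceeds the least loss overall.

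The ratio of gain to risk at a state $y$ is

$$R_i(y)=\frac{p_i}{q_i}\sum_j r_{ij}y_j=\frac{|y|-|D_iy|}{q_i}-|y| .$$

Since the $D_i$ commute, interchanging two consecutive choices alters only two terms of (2.1), and

$$L(kiS,y)-L(ikS,y)=q_iq_k\,[R_i(y)-R_k(y)]. \tag{2.2}$$

We shall use the interchange argument of [3] in the following form.

**Lemma 1.** *Let $I$ be a nonempty set of choices. Suppose that $R_i(y)>R_k(y)$ for all $i\in I$ and $k\notin I$, at $y=x$ and at every state reached from $x$ by choices outside $I$. Then every optimal policy from $x$ begins with a choice in $I$. If only the weak inequalities hold, some optimal policy does.*

**Proof:** Let $S$ begin outside $I$. If $S$ contains a letter of $I$, move the first such letter to the front. By (2.2), each interchange reduces the loss. If it contains none, let $S_l$ be obtained by inserting a fixed $i\in I$ after the first $l$ letters. The losses of $S_0,S_1,\dots$ increase and tend to that of $S$, so $S_0$ is better than $S$. The weak case is the same. ∎

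## §3. The Two-choice Problem.

**Theorem 1.** *Let (1.1) have two choices and any finite number of mines. For each $x$ there is an $N$ such that, at every state reached from $x$ by $N$ or more operations, a choice with the largest ratio $R_i$ is optimal. If the coefficients and $x$ are rational, then $N$ and the set of optimal first choices can be computed from them.*

Call the choices A and B, and write $\alpha_j=d_{Aj}$, $\beta_j=d_{Bj}$. After $m$ uses of A and $n$ uses of B, the quantity $q_Aq_B(R_A-R_B)$ equals

$$K(m,n)=\sum_j x_jk_j\alpha_j^m\beta_j^n,\qquad k_j=q_B(1-\alpha_j)-q_A(1-\beta_j).$$

We first show that the transformation property called Property T in [3] eventually holds.

**Lemma 2.** *There is an $N$, computable for rational data, such that for $m+n\ge N$,*

$$K(m,n)\ge0\Rightarrow K(m,n+1)\ge0,\qquad K(m,n)\le0\Rightarrow K(m+1,n)\le0. \tag{3.1}$$

**Proof:** Discard the mines with $x_jk_j=0$, and merge those with the same pair $(\alpha_j,\beta_j)$. If none remains there is nothing to prove.

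Call a mine *maximal* if no other has both multipliers at least as large. List the maximal mines by increasing $\alpha_j$. Then $\beta_j$ decreases, and so does $k_j$. We can therefore choose $\alpha^*,\beta^*>0$ so that

$$k_j(\alpha_j-\alpha^*)<0,\qquad k_j(\beta_j-\beta^*)>0$$

for every maximal mine. The monomial of any other mine is smaller than that of some maximal mine by a factor decreasing geometrically in $\min(m,n)$. Hence there is an $N_1$ such that, for $m,n\ge N_1$,

$$K(m+1,n)<\alpha^*K(m,n),\qquad K(m,n+1)>\beta^*K(m,n).$$

This gives (3.1) in that region.

Now fix $n<N_1$. As a function of $m$, $K$ is a linear combination of powers of positive numbers, so its sign is eventually constant. This gives the second implication for large $m$. For the first, consider the mines with the largest $\alpha_j$. Among them $k_j$ increases with $\beta_j$, so some $\beta'>0$ makes $k_j(\beta_j-\beta')>0$ for all of them. Hence $K(m,n+1)>\beta'K(m,n)$ for large $m$.

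The strip $m<N_1$ is symmetric. For rational data, every bound used is obtained by comparing finitely many geometric sequences, and is computable. ∎

**Proof of Theorem 1:** Let $m+n\ge N$ and $K(m,n)\ge0$. By (3.1), $K\ge 0$ at all the points $(m,n+l)$, so A is optimal by Lemma 1. The case $K\le0$ is symmetric.

Let $h(m,n)$ be the least loss when B is used next, minus the least loss when A is used next. Write $h^\pm=\max(\pm h,0)$, and similarly $K^\pm$. Comparing the beginnings AB and BA gives

$$h(m,n)=K(m,n)+h^+(m+1,n)-h^-(m,n+1), \tag{3.2}$$

a recursion of a kind used by Berry [4] for two-armed bandits. For $m+n\ge N$, what we have proved reduces (3.2) to

$$h^+(m,n)=\sum_{l\ge0}K^+(m+l,n),\qquad h^-(m,n)=\sum_{l\ge0}K^-(m,n+l).$$

Along a row or a column, the sign of $K$ is constant from a computable point on. Each series is thus a finite sum plus finitely many geometric series, and is a computable rational number. Working backward with (3.2), we obtain $h(0,0)$ exactly. ∎

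## §4. The Four-choice Problem.

Our main result is

**Theorem 2.** *Let $p$ be any rational number in $(0,1)$. There is an equation (1.1) with four choices, finitely many mines, rational coefficients, and all $p_i=p$, having the following property. From an algorithm defining an effectively closed set $P$ of binary sequences, one can compute a positive rational state $x_P$ and a rational number $c_P$ such that*

(a) *if $P$ is nonempty, then $O(x_P)$ is recursively homeomorphic to $P$, and $f(x_P)=c_P$;*

(b) *if $P$ is empty, then $f(x_P)<c_P$.*

By §2, this exhausts the possibilities: for rational data, the set of optimal policies is always nonempty and effectively closed.

Let us explain the plan. Costs with coefficients of either sign can forbid moves, since a square such as $(\omega^k-1)^2$ vanishes only when $k=0$. The loss (2.1) has positive coefficients. But a cost proportional to the amount by which a mine is depleted has the same total under every policy, and may be subtracted. In §5 we spend one of the four choices to make the remainder arbitrary. In §6 we make the other three choices run a program. In §7 we make the infinite runs the only optimal paths.

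## §5. Costs of Either Sign.

Put $(\tau_1,\tau_2,\tau_3)=(20,32,46)$. Given $\varepsilon_0\in(0,\tfrac12]$, call a rational triple $\chi=(\chi_1,\chi_2,\chi_3)$ *small* if, for some rational $\varepsilon\in(0,\varepsilon_0]$,

$$\tfrac12\le \chi_i\,\varepsilon^{-\tau_i}\le 2,\qquad i=1,2,3.$$

**Lemma 3.** *There is an $\varepsilon_0$, depending only on $p$, with the following property. For every small $\chi$ and all rational $c_1,c_2,c_3$, there are positive rationals $\rho$ and $\theta_k,w_k$ $(k=0,1,2,3)$ such that $G(v)=\sum_k w_k\theta_k^v$ satisfies, for $i=1,2,3$ and all $k$,*

$$\begin{aligned}
&\text{(a)}\quad \theta_k^{-1}<p,\qquad \chi_i\theta_k^i<p;\\
&\text{(b)}\quad \chi_iG(i)<G(-1),\qquad \chi_iG(i+1)>G(0);\\
&\text{(c)}\quad G(0)+\chi_i[G(1)+\dots+G(i)]=\rho(1-\chi_i)+c_i .
\end{aligned} \tag{5.1}$$

**Proof:** Write $\chi_i=\eta_i\varepsilon^{\tau_i}$, and note that $\tau_i=i^2+9i+10$. Set

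$$\theta_k=\varepsilon^{-2k-9},\qquad w_k=\xi_k\varepsilon^{k^2},\qquad \mu=\varepsilon^{10},$$

with the $\xi_k$ to be determined. Then

$$G(v)=\varepsilon^{-v^2-9v}\sum_{k=0}^3\xi_k\,\varepsilon^{(k-v)^2}. \tag{5.2}$$

We impose $G(0)=1$, and (c) with $\rho=1+\mu$. The latter becomes

$$\varepsilon^{i^2+9i}\,[1+\mu+G(1)+\dots+G(i)]=\frac{1+c_i/\mu}{\eta_i}.$$

By (5.2), these are four linear equations for the $\xi_k$, with rational coefficients and matrix $I+O(\varepsilon)$.

Take first $c_i=0$. Then $\xi_0=1+O(\varepsilon)$ and $\xi_i=1/\eta_i+O(\varepsilon)$, uniformly in the $\eta_i$. For small $\varepsilon$ the weights are therefore positive, and

$$G(-1),\ G(0),\ G(1),\ G(2),\ G(3),\ G(4)$$

have the exact orders $\varepsilon^{9},\ 1,\ \varepsilon^{-10},\ \varepsilon^{-22},\ \varepsilon^{-36},\ \varepsilon^{-51}$. Thus $\chi_iG(i)$ has order $\varepsilon^{10}$, while $\chi_iG(i+1)$ has order $\varepsilon^{-2},\varepsilon^{-4},\varepsilon^{-5}$ for $i=1,2,3$. Also $\theta_k^{-1}\le\varepsilon^9$ and $\chi_i\theta_k^i\le2\varepsilon^{\tau_i-15i}\le2\varepsilon$. Hence (a) and (b) hold once $\varepsilon_0$ is small enough.

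For fixed $\chi$, these strict inequalities and the positivity of the weights persist when the $c_i$ are near zero. For arbitrary $c_i$, solve with $c_i/T$ in place of $c_i$, where $T$ is a large integer, and multiply $\rho$ and the $w_k$ by $T$. ∎

We fix this $\varepsilon_0$ from now on.

A *path* is a sequence $n(0),n(1),\dots$ in $\mathbb N^3$ in which step $i_t\in\{1,2,3\}$ adds $1$ to the coordinate $n_{i_t}$. Write $\chi^n=\chi_1^{n_1}\chi_2^{n_2}\chi_3^{n_3}$. Suppose that step $i$ from $n$ costs

$$g_i(n)=\sum_\chi c_{i\chi}\,\chi^n, \tag{5.3}$$

where $\chi$ runs over finitely many small triples and the $c_{i\chi}$ are rational numbers of either sign. The cost of an infinite path is the sum of the costs of its steps.

**Lemma 4.** *Given (5.3), there is an equation (1.1) with choices $0,1,2,3$, rational coefficients and all $p_i=p$, together with positive rational states $x[n]$ and rational numbers $F[n]$ computable from $n$, such that the following holds. The optimal policies from $x[n]$ are exactly the words obtained from the cheapest paths from $n$ by the substitution*

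$$1\to10,\qquad 2\to200,\qquad 3\to3000. \tag{5.4}$$

*Moreover, $f(x[n])$ equals $F[n]$ minus $(1-p)$ times the least cost.*

**Proof:** Apply Lemma 3 to each $\chi$ and its coefficients $c_{i\chi}$, obtaining $\rho_\chi$, $\theta_{\chi k}$, $w_{\chi k}$ and $G_\chi$. Introduce a mine $j=(\chi,k)$ for each pair, with

$$d_{0j}=\theta_{\chi k}^{-1},\qquad d_{ij}=\chi_i\theta_{\chi k}^{\,i}\quad(i=1,2,3),\qquad x[n]_j=w_{\chi k}\chi^n .$$

By (5.1a), this defines an equation (1.1) with all $p_i=p$.

Suppose that choice $i$ has been used $\nu_i$ times. Put $\nu=(\nu_1,\nu_2,\nu_3)$ and $v=\nu_1+2\nu_2+3\nu_3-\nu_0$. The state is then $y_j=w_{\chi k}\chi^{n+\nu}\theta_{\chi k}^v$, so that

$$(1-p)[R_0(y)-R_i(y)]=\sum_\chi\chi^{n+\nu}\big[\chi_iG_\chi(v+i)-G_\chi(v-1)\big]. \tag{5.5}$$

By the Cauchy–Schwarz inequality $G_\chi$ is log-convex, so $G_\chi(v+i)/G_\chi(v-1)$ is nondecreasing in $v$. Hence (5.1b) makes every bracket in (5.5) positive for $v\ge1$ and negative for $v\le0$.

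Choice $0$ lowers $v$, and the others raise it. Lemma 1 now shows that an optimal policy uses choice $0$ whenever $v\ge1$, and another choice whenever $v=0$. It is therefore a concatenation of the blocks (5.4).

The block beginning with $i$ takes $x[n]$ to $x[n']$, where $n'$ results from $n$ by step $i$. By (5.1c), its contribution to $\sum_t|x(t)|$ is

$$\sum_\chi\chi^n\big(G_\chi(0)+\chi_i[G_\chi(i)+\dots+G_\chi(1)]\big)=\sum_\chi\rho_\chi(\chi^n-\chi^{n'})+g_i(n).$$

The first sum on the right telescopes along any path. The assertions follow, with $F[n]=|x[n]|-(1-p)\sum_\chi\rho_\chi\chi^n$. ∎

## §6. Programs and Paths.

A *program* has finitely many counters, holding nonnegative integers, and instructions numbered $q=0,\dots,Q-1$. An instruction does one of four things:

1. It adds $1$ to a counter and passes to a specified instruction.
2. It tests a counter, subtracts $1$ if possible, and passes to one of two specified instructions according to the result.
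3. It guesses a bit, passing to either of two distinct instructions.
4. It stops.

Any algorithm can be written with instructions of the first, second and fourth kinds, its input being placed in a counter [11].

We use one fixed program. Its input is the index of an algorithm listing binary words, and hence defines an effectively closed set $P$. At stage $t=1,2,\dots$ the program guesses a bit $\zeta_t$, runs the listing algorithm for $t$ steps, and stops if a prefix of $\zeta_1\cdots\zeta_t$ has been listed. Its infinite computations correspond one-to-one to the members of $P$, effectively in both directions.

Attach distinct primes $\pi_1,\pi_2,\dots$ to the counters. Let $\Pi$ be their product, and let $\Gamma>3\Pi^2$ be another prime. We code a configuration by $z=Qy+q$, where $q$ is the current instruction and $y$ is a positive integer in which the exponent of $\pi_c$ is the content of counter $c$. A move replaces $y$ by $\Gamma\pi_cy$, $\Gamma y/\pi_c$ or $\Gamma y$, as appropriate. The factor $\Gamma$ serves only to make the codes grow.

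The residue of $z$ modulo $a=Q\Pi$ determines the instruction and tells which counters vanish. The moves are therefore described by finitely many *rules*

$$z=ak+b_e\ \longmapsto\ z'=a_e'k+b_e',\qquad e=1,\dots,E, \tag{6.1}$$

with integer coefficients, $0\le b_e<a$, and $a_e'\ge a\ge2$. Two rules apply at a guess, none at a stop, and one otherwise. For every move,

$$z'\ge Q\Gamma y/\Pi>3Q\Pi y\ge z+a. \tag{6.2}$$

Choose a prime $M$ greater than $E$, $a$ and all the $a'_e$. Give the move (6.1) the *label* $Mk+e$. By (6.2), $k$ increases strictly along a computation, and so do the labels.

For $n\in\mathbb N^3$ write $X=n_1$ and $Y=n_2$, and call $u=n_3-n_2$ the *height*. Put

$$\lambda_e=a(X-e)-M(Y-b_e),\qquad \lambda'_e=a'_e(X-e)-M(Y+1-b'_e).$$

Since $M$ is prime to $a$ and $a'_e$, at integer points we have

$$\begin{aligned}
\lambda_e=0&\iff (X,Y)=(Mk+e,\ ak+b_e)\ \text{ for an integer }k,\\
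\lambda'_e=0&\iff (X,Y+1)=(Mk+e,\ a'_ek+b'_e)\ \text{ for an integer }k.
\end{aligned} \tag{6.3}$$

The following steps, and no others, will be called *legal*.

| Height | Always legal | Conditionally legal |
|---|---|---|
| 0 | step 1 | step 3, if some $\lambda_e=0$ |
| 1 | step 3 | step 2, if some $\lambda'_e=0$ |
| 2 | step 2 | none |

Step 1 preserves the height, step 2 lowers it by one, and step 3 raises it by one. A legal step from height 0 to height 1 will be called a *departure*. Let $z_0$ code an initial configuration, and put $n^0=(0,z_0,z_0)$.

**Lemma 5.** *Along any legal path from $n^0$, the values of $X$ at the departures are the labels of the successive moves of a computation from $z_0$. Each infinite computation arises in this way from exactly one legal path.*

**Proof:** Suppose that the path is at height 0 with $Y=z$, and that $X$ is less than the label of every move from $z$. This is so initially. The path increases $X$ one unit at a time. By (6.3), it may depart exactly when $X$ is the label $Mk+e$ of a move $z\mapsto z'$.

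After the departure $X$ is fixed. The path may repeat the pair of steps $3,2$, each repetition adding $1$ to $Y$. Since $X$ determines $e$ and $k$, it may return to height 0 exactly when $Y+1=z'$. It can reach that value because $z'>z$.

On its return $Y=z'$, and $X$ is less than the label of every move from $z'$. The argument now repeats. A path which passes up all its opportunities to leave either loop makes no further departure. Thus a path with infinitely many departures is determined by its computation, and every infinite computation can be followed. ∎

## §7. Penalties and Prizes.

Penalties can keep a path legal, but they cannot keep it from remaining in one loop forever. For this we award a prize at each departure. Different computations reach their departures at different times, and the prizes must favor none of them. We therefore pay, for the move $z\mapsto z'$, the amount $\delta^z-\delta^{z'}$, with a suitable $\delta\in(0,1)$. Every infinite computation then collects exactly $\delta^{z_0}$, and every finite one collects less.

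**Lemma 6.** *There are costs of the form (5.3), independent of $z_0$, and a rational $\delta\in(0,1)$, such that every path from $n^0$ costs at least $-\delta^{z_0}$. Equality holds exactly for the legal paths with infinitely many departures.*

**Proof:** Fix a rational $\gamma\in(0,\varepsilon_0]$, and put $\sigma(n)=\tau_1n_1+\tau_2n_2+\tau_3n_3$. Let $\omega>1$ be a rational number, to be chosen presently. For an integer $k$, the number

$$\langle k\rangle=\Big(\frac{\omega^k-1}{1-\omega^{-1}}\Big)^2$$

is $0$ if $k=0$, and is at least $1$ otherwise. Define

$$Z_1=\langle u\rangle,\qquad Z_2=\langle u-2\rangle\prod_e\big(\langle u-1\rangle+\langle\lambda_e'\rangle\big),\qquad Z_3=\langle u-1\rangle\prod_e\big(\langle u\rangle+\langle\lambda_e\rangle\big).$$

Then $Z_i(n)=0$ if step $i$ from $n$ is legal, and $Z_i(n)\ge1$ if it is not.

Next we construct the prizes. A departure by rule $e$ is made from a point $n=(Mk+e,\ ak+b_e,\ ak+b_e)$. There

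$$\sigma(n)=\kappa k+\kappa_e,\qquad \kappa=\tau_1M+(\tau_2+\tau_3)a,$$

with an integer $\kappa_e$ independent of $k$. Take $\delta=\gamma^\kappa$. At such a point,

$$\delta^z-\delta^{z'}=A_e\gamma^{a\sigma(n)}-B_e\gamma^{a_e'\sigma(n)}, \tag{7.1}$$

where $A_e=\gamma^{\kappa b_e-a\kappa_e}$ and $B_e=\gamma^{\kappa b'_e-a'_e\kappa_e}$.

For $e'\ne e$, the difference $\lambda_{e'}-\lambda_e$ is a constant. It is not zero, being congruent to $a(e-e')$ modulo $M$. We may therefore interpolate, putting

$$H(n)=\frac{\omega^u-\omega}{1-\omega}\sum_e\big(A_e\gamma^{a\sigma}-B_e\gamma^{a'_e\sigma}\big)\prod_{e'\ne e}\frac{\omega^{\lambda_{e'}}-1}{\omega^{\lambda_{e'}-\lambda_e}-1}.$$

This function vanishes at height 1 and equals (7.1) at each departure. The costs are

$$g_1=\Lambda\gamma^\sigma Z_1,\qquad g_2=\Lambda\gamma^\sigma Z_2,\qquad g_3=\Lambda\gamma^\sigma Z_3-H. \tag{7.2}$$

On expanding (7.2) we obtain rational multiples of terms $\chi^n$ with

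$$\chi_i=(\gamma^{j})^{\tau_i}\,\omega^{l_i},$$

where $j\in\{1,a,a'_1,\dots,a'_E\}$ and the integers $l_i$ lie in a finite set independent of $\omega$. Choose $\omega$ so near $1$ that all $\omega^{l_i}$ lie in $[\tfrac12,2]$. Then every $\chi$ is small, with $\varepsilon=\gamma^j$.

In the terms of $H$ we have $j\ge2$, so $\chi_i\le2\gamma^{2\tau_i}\le\gamma^{\tau_i}$. Consequently $|H(n)|\le C\gamma^{\sigma(n)}$ on $\mathbb N^3$, for some constant $C$. Choose a rational $\Lambda>C/(1-\gamma)$.

Suppose that a path from $n^0$ makes its first illegal step at $n$. Since $\sigma$ increases by at least $1$ at each step, its cost from that point on is at least

$$\gamma^{\sigma(n)}\big(\Lambda-C/(1-\gamma)\big)>0.$$

Continuing instead with the steps that are always legal costs $0$. Every illegal path is therefore strictly dearer than some legal path.

On a legal path only the departures have nonzero cost. If they follow the computation $z_0,\dots,z_t$ and then cease, the total is $\delta^{z_t}-\delta^{z_0}>-\delta^{z_0}$. If there are infinitely many, then $z_t\to\infty$ by (6.2), and the total is $-\delta^{z_0}$. ∎

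## §8. Proof of Theorem 2 and Consequences.

Apply Lemma 4 to the costs of Lemma 6. The resulting equation does not depend on $P$. Given an algorithm defining $P$, compute the code $z_0$ of the initial configuration, and set

$$x_P=x[n^0],\qquad c_P=F[n^0]+(1-p)\delta^{z_0}.$$

If $P$ is nonempty, Lemmas 5 and 6 show that the least cost is $-\delta^{z_0}$, and that the cheapest paths correspond one-to-one to the infinite computations. The passages from a member of $P$ to its computation, from there to its path, and from there by (5.4) to a policy, are all effective, and so are their inverses. This proves (a).

If $P$ is empty, every path costs more than $-\delta^{z_0}$. The least cost is attained, by compactness, and (b) follows. ∎

**Corollary.** *For the equation of Theorem 2:*

(a) *There is a rational state $x$, with $f(x)$ rational, from which no optimal policy is computable. Nor is any randomized policy with computable probabilities optimal from $x$.*

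(b) *No algorithm names an optimal first choice at every rational state.*

(c) *It is undecidable, for rational $x$ and $c$, whether $f(x)\ge c$.*

(d) *There is no computable function $N(x)\ge1$ of the rational state such that every optimal first choice of the $N(x)$-stage process is optimal for the unending process.*

**Proof:** Let $P$ consist of the sequences $\zeta$ such that, for every $t$, the $t$-th Turing machine on input $t$ does not halt with output $\zeta_t$. This set is nonempty and effectively closed. It has no computable member, since a machine computing $\zeta$ would violate the condition at its own index. Theorem 2(a) gives the first assertion.

If a randomized policy is optimal, every finite word of positive probability begins an optimal policy, because $O(x)$ is closed. If the probabilities are computable, we can extend such a word by one letter at a time, and so compute an optimal policy. This completes (a).

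An algorithm as in (b), applied repeatedly, would compute an optimal policy from any rational state. A function as in (d) would supply such an algorithm, since finite processes can be solved exactly. Finally, (c) follows from Theorem 2, because the emptiness of $P$ is undecidable: let the listing algorithm list the empty word precisely when a given machine halts. ∎

Part (d) may be compared with §9 of [3], where the decision regions of the two-mine, two-choice process are shown to settle after finitely many stages. By §2, the Corollary also gives a search problem with finitely many boxes, four kinds of look, and rational probabilities, in which no computable sequence minimizes the expected number of looks.

## §9. General Linear Returns.

The returns in (1.1) are determined by the depletion of the mines. When further outcomes are admitted, other linear returns appear, as in (2.9) of [3]. Let us therefore consider

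$$f(x)=\max_i\big[\,a_i\cdot x+f(D_ix)\,\big], \tag{9.1}$$

where the $a_i$ are arbitrary positive rational vectors and the $D_i$ are diagonal matrices with rational diagonal entries in $(0,1)$. For this class we can locate the boundary exactly.

**Theorem 3.** *There is an equation (9.1) with three choices for which the conclusions (a) and (b) of Theorem 2 hold. In every equation (9.1) with two choices, every rational state has a computable optimal policy.*

In the second assertion we do not claim that a program for the policy can be found effectively from the data.

**Proof:** For three choices, take one mine for each $\chi$ occurring in the costs (7.2), written in the form (5.3). Give it the content $\chi^{n^0}$, the multipliers $\chi_i$, and the returns $\rho(1-\chi_i)-c_{i\chi}$. These are positive if $\rho$ is a large integer. The total return of a policy is $\rho\sum_\chi\chi^{n^0}$ minus the cost of the corresponding path, and the argument of §8 applies.

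Now let there be two choices, and regard a policy as a path in the $(m,n)$ quadrant. We show first that an optimal path is confined to a strip.

Absorb the initial amounts into the returns, and merge mines with the same multipliers $(\alpha_j,\beta_j)$. If a mine yields the same total under AAA… as under BBB…, it yields that total under every policy, by telescoping, and we discard it. If no mine remains, every policy is optimal.

Each remaining mine has a favorite choice, whose constant use is best for that mine. At $(m,n)$, any policy beginning with the other choice falls short, for that mine, by at least a fixed positive multiple of $\alpha_j^m\beta_j^n$. The whole future yield of the mine is at most a constant times the same monomial.

Divide the quadrant into sectors by the two axes and by the rays on which two of these monomials are equal. For a sufficiently large $\Delta$, call the points of a sector at distance greater than $\Delta$ from all the rays its *core*. In a core, one monomial exceeds all the others by so large a factor that the favorite of its mine is the only optimal choice.

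Far from the origin, an optimal path can therefore cross each core in one direction only, and passes from one ray to another only finitely often. Either it eventually remains in a core, in which case it is eventually constant and we are done, or it eventually returns to the neighborhood of one ray only. In the latter case its excursions into the cores are straight segments, so it eventually stays within distance $\Delta+1$ of that ray.

The direction of the ray is computable. We thus have a computable sequence of sets $B_t\subset\{m+n=t\}$, of bounded size, such that some optimal path lies in their union.

Let $O_t$ consist of the points of $B_t$ on optimal paths lying in this union. By compactness and the argument of §2, we can list the points of the sets $B_t\setminus O_t$. Put $k=\liminf|O_t|\ge1$, and fix $t_0$ so that $|O_t|\ge k$ for $t\ge t_0$. Whenever only $k$ points of some $B_t$ with $t\ge t_0$ remain unlisted, those points form $O_t$. This happens for infinitely many $t$. Using the two constants $k$ and $t_0$, we can therefore compute a sequence $t_1<t_2<\cdots$ together with the sets $O_{t_\nu}$.

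Call a finite path from the origin *efficient* if no path with the same endpoint has a greater return. This is decidable by rational arithmetic. An efficient path ending in $O_{t_\nu}$ begins an optimal policy. By the definition of $O_{t_\nu}$, it has an efficient extension ending in $O_{t_{\nu+1}}$, which we find by a finite search. The union of these successive extensions is a computable optimal policy. ∎

## §10. General Remarks.

Theorem 2 concerns exact solution. The function $f$ can be computed to any accuracy by successive approximations, and nearly optimal policies can be found in the same way. If the optimal policy from a rational state is unique, it is computable, for we can wait until all competing prefixes have been excluded. The obstruction lies in exact ties. A policy must choose among continuations that appear equally good, when some of them will prove inferior only after a computation of unforeseeable length.

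When the risks are equal, the loss is proportional to $\sum_t\Phi(\nu(t))$, where $\nu_i(t)$ counts the uses of choice $i$ and $\Phi(\nu)=\sum_jx_j\prod_i d_{ij}^{\nu_i}$ is convex. If choices may be mixed, the problem is therefore a convex one. Our construction depends on the indivisibility of the operations, which is the feature that Bellman and Lehman removed in passing to their continuous version.

Two questions remain. We have not decided whether (1.1) with three choices always has a computable optimal policy from a rational state. Theorem 3 does not settle this, since it allows returns unrelated to the depletion. Also, the number of mines in Theorem 2, although fixed, is large, and we do not know how far it can be reduced.

## BIBLIOGRAPHY

1. Bell, P. C. "Polynomially Ambiguous Probabilistic Automata on Restricted Languages," arXiv:1902.09407.
2. Bellman, R. *Dynamic Programming*, Princeton University Press, 1957.
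3. Bellman, R., and S. Lehman. "A Functional Equation in the Theory of Dynamic Programming and Its Generalizations," RAND Paper P-433, 1953.
4. Berry, D. A. "A Bernoulli Two-armed Bandit," *Ann. Math. Statist.*, 43 (1972), pp. 871–897.
5. Black, W. L. "Discrete Sequential Search," *Information and Control*, 8 (1965), pp. 159–162.
6. Conway, J. H. "Unpredictable Iterations," *Proc. 1972 Number Theory Conference*, Boulder, pp. 49–52.
7. Daviaud, L., M. Jurdziński, R. Lazić, F. Mazowiecki, G. A. Pérez, and J. Worrell. "When Are Emptiness and Containment Decidable for Probabilistic Automata?" arXiv:1804.09077.
8. Gittins, J. C. "Bandit Processes and Dynamic Allocation Indices," *J. Roy. Statist. Soc. B*, 41 (1979), pp. 148–177.
9. Karlin, S., and H. N. Shapiro. "Decision Processes and Functional Equations," RAND Research Memorandum 933, 1952.
10. Madani, O., S. Hanks, and A. Condon. "On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems," *Artificial Intelligence*, 147 (2003), pp. 5–34.
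11. Minsky, M. L. *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
12. Myers, D. "Nonrecursive Tilings of the Plane, II," *J. Symbolic Logic*, 39 (1974), pp. 286–294.
13. Nachbar, J. H., and W. R. Zame. "Non-computable Strategies and Discounted Repeated Games," *Economic Theory*, 8 (1996), pp. 103–122.
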